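# How Many Least Squares Fits Does It Take to Match the Group LASSO?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group LARS and the group nonnegative garrote replace the curved solution path of the group LASSO by paths assembled from a few least squares fits. We determine how much accuracy such a replacement must give up in the worst case. The setting is Gaussian regression with known variance and a full rank design, consisting of $J\ge 2$ orthonormalized factors of a common size $m$, with condition number at most $\kappa$. We allow $T\ge1$ rounds of exact least squares fits on arbitrary subsets of factors, combined linearly by an oracle who knows the true mean. Let $J$ be fixed and $m\to\infty$. If $T=o(\min\{m,\sqrt\kappa\})$, the worst case inflation of risk over the optimally tuned group LASSO is exactly $J$, which James–Stein shrinkage of a single fit already achieves. If $T/\min\{m,\sqrt\kappa\}\to\infty$, there is no inflation. The lower bound is attained in unbalanced ANOVA designs. After a rotation of the design, it extends to all randomized procedures that see the design only through $o(\min\{\sqrt m,\sqrt\kappa\})$ least squares fits.

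**Key words:** ANOVA, Group LARS, Group LASSO, Lower bound, Nonnegative garrote, Risk inflation.

# 1 Introduction

Most procedures for selecting factors in regression are built from least squares fits. Stepwise and best subset selection choose one fit, model averaging mixes several, and backfitting applies them repeatedly to residuals. The LASSO belongs to this family too, since each piece of its path points along a least squares fit (Efron, Hastie, Johnstone and Tibshirani, 2004). In this paper we ask how many such fits are needed to predict as well as the group LASSO.

We work with the model

$$Y=\mu+\epsilon,\qquad \mu=\sum_{j=1}^J X_j\beta_j,\qquad \epsilon\sim N_n(0,I),\tag{1.1}$$

where $J\ge2$ and each $X_j$ is an $n\times m$ matrix with $X_j'X_j=I_m$. Throughout, $X=(X_1,\dots,X_J)$ has full column rank $p=Jm$. The condition number of the design is the ratio of the extreme eigenvalues of $X'X$. The group LASSO estimate $\hat\beta(\tau)$ minimizes

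$$\frac12\|Y-Xb\|^2+\tau\sum_{j=1}^J\|b_j\|.\tag{1.2}$$

This is the version implemented by Yuan and Lin (2004), with $\tau=\lambda\sqrt m$.

Yuan and Lin observed that the path of (1.2) is usually curved. They introduced two piecewise linear alternatives, the group LARS and the group nonnegative garrote. In their simulations, which used small factors, the group LARS was about as accurate as the group LASSO and much faster. They also reported that the two paths tend to resemble each other when the factors are not large. One may hope that the group LARS, or some refinement with more steps, has the accuracy of the group LASSO in general.

We show that it does not. In suitable ANOVA designs with large factors, both alternatives have nearly $J$ times the loss of the group LASSO, however they are tuned. Best subset selection and model averaging fare no better. More generally, for fixed $J$ and $m\to\infty$, the same factor is lost by every linear combination of fits obtained in $o(\min\{m,\sqrt\kappa\})$ rounds, where $\kappa$ bounds the condition number. Both the factor $J$ and the order of the number of rounds are sharp. Below that order, no method of this kind has a better worst case ratio than James–Stein shrinkage of the full fit, which ignores the factors altogether.

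Risk bounds under group sparsity are available for the group LASSO (Huang and Zhang, 2010; Lounici, Pontil, van de Geer and Tsybakov, 2011) and for group subset selection (Hazimeh, Mazumder and Radchenko, 2023). We instead compare methods at the same design and mean, in the spirit of the risk inflation of Foster and George (1994). The closest comparison we know is that of Dhillon, Foster, Kakade and Ungar (2013). They show that least squares on principal components has at most four times the risk of ridge regression. In our problem the subspaces available for least squares are dictated by the factors.

Lower bounds of order $\sqrt\kappa$ based on Chebyshev polynomials go back to Nemirovsky and Yudin (1983). For randomized algorithms, see Braverman, Hazan, Simchowitz and Woodworth (2020) and Dereziński, Epperly and Meyer (2026). Woodworth and Srebro (2016) also allow proximal steps. These results concern optimization error, so they do not exclude a different estimate with equally small risk. Moreover, a single one of our queries solves the full least squares problem. Celentano, Montanari and Wu (2020) do bound estimation error, for first order methods with random designs and a fixed number of iterations. We borrow the Chebyshev polynomials and a random rotation argument from the optimization literature. The new ingredient is a family of designs in which all subset fits, and all their products, are controlled by one scalar rational function.

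Section 2 defines the class of methods, and Section 3 gives a simple example. Lower and upper bounds are stated in Sections 4 and 5 and combined in Section 6. Section 7 discusses their scope. All proofs are in the appendix.

# 2 Least Squares Rounds

For $S\subseteq\{1,\dots,J\}$, let $P_S$ be the orthogonal projection on the span of the factors in $S$. We write $P_j$ for a single factor and $P$ for the full model. The fit of a vector $v$ decomposes uniquely as

$$P_Sv=\sum_{j\in S}H_{j,S}\,v,\qquad H_{j,S}\,v\in\operatorname{col}(X_j).$$

Let $\mathcal A_T$ be the linear span of the identity and all products of at most $T$ of the matrices $H_{j,S}$, and put

$$\mathcal K_T=\{AY:A\in\mathcal A_T\}.$$

We call $\mathcal K_T$ the set of estimates available in $T$ *rounds*. In one round, every vector obtained so far may be regressed on every subset of factors, and every fit may be split into its components. The results may be combined with arbitrary scalars. The following methods are of this form.

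(1) *Group LARS.* A step with active set $S$ moves the current fit $v$ to $(1-\alpha)v+\alpha P_SY$, with $\alpha\in[0,1]$. The whole path therefore consists of convex combinations of the $P_SY$ and lies in $\mathcal K_1$.

(2) *Group nonnegative garrote.* Its fits are $\sum_jd_jX_j\hat\beta_j^{LS}\in\mathcal K_1$, where $\hat\beta^{LS}$ is the full least squares estimate.

(3) *Subset selection and model averaging.* These lie in $\mathcal K_1$, whatever criterion or weights are used.

(4) *Iterative methods started at zero.* An update of backfitting or of the shooting algorithm takes one round. So does a proximal gradient step for (1.2), with or without acceleration.

We compare the oracle losses

$$\ell_T=\min_{v\in\mathcal K_T}\|v-\mu\|^2,\qquad \ell_{GL}=\inf_{\tau>0}\|X\hat\beta(\tau)-\mu\|^2 .$$

A lower bound on $\ell_T$ applies to every method that uses $T$ rounds, even if it is tuned with knowledge of $\mu$. Letting $\tau\to0$ shows that $\ell_{GL}\le\|P\epsilon\|^2$.

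# 3 A Simple Example

Our examples share one form. Take $c_1,\dots,c_m\in[0,1)$ and orthonormal vectors $e_{jl}$, and let the $l$th columns of the factors be

$$x_{1l}=e_{1l},\qquad x_{jl}=c_l\,e_{1l}+\sqrt{1-c_l^2}\;e_{jl},\quad j=2,\dots,J.\tag{3.1}$$

By an *ANOVA design* we mean a main effects layout with $J$ categorical factors, each having $m+1$ levels and coded by orthonormal contrasts, with no empty cell.

**Proposition 3.1** *If $c_1,\dots,c_m$ are rational, then for some $n$ there is an ANOVA design of the form (3.1).*

Consider $c_1=0$ and $c_2=\dots=c_m$ close to one. This describes $J$ raters who nearly always agree, except that they choose between levels 1 and 2 independently. Give each rater a large effect on the contrast between these two levels. Then no factor can be dropped or scaled down. But keeping all the factors means fitting noise in the $(J-1)(m-1)$ directions created by rare disagreements. The group LASSO avoids these directions, because fitting them requires very large coefficients.

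**Proposition 3.2** *Let $J,m\ge2$ and $\delta>0$. There are an ANOVA design and a mean for which $E\ell_{GL}\le m+J-1+\delta$, while the following holds. Every estimate that is a convex combination of the $P_SY$, or has the form $\sum_jd_jX_j\hat\beta_j^{LS}$, has risk at least $(J-1)(m-1)-\delta$. The weights may depend on $Y$, $X$ and $\mu$.*

Thus the group LARS, the garrote and best subset selection can all lose a factor of order $\min\{J,m\}$. This example has only two distinct correlations, which further rounds could tell apart. The next section removes that weakness.

# 4 Lower Bounds

We now spread the signal over contrasts with $JT$ different correlations. An operator in $\mathcal A_T$ that reproduces this signal must be close to the identity at all of them. Its trace is a rational function of the correlation, of low degree. This forces the operator to retain the noise in the nearly aliased contrasts as well.

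**Theorem 4.1** *Let $J\ge2$, $T\ge1$, $0<\delta\le1/5$ and $m\ge J^3T/\delta^2$. There are an ANOVA design with condition number at most $1000J^6T^2/\delta^3$, a mean $\mu$ with $\|\mu\|^2=144J^2Tm/\delta^2$, and a nonrandom $\tau$ such that*

$$\|X\hat\beta(\tau)-\mu\|^2\le(1+4\delta)^2m\qquad\text{and}\qquad \ell_T\ge(1-4\delta)^2Jm\tag{4.1}$$

*with probability at least $1-3e^{-\delta^2m/2}$.*

The full least squares fit has risk $Jm$. In these designs, then, $T$ rounds bring almost no improvement over doing no selection at all. For $T=1$, which covers the group LARS and the garrote, neither the bound on the condition number nor $\|\mu\|^2/p$ grows with $m$.

A procedure might also regress vectors outside $\mathcal K_T$, such as simulated noise. Define an *$F$-query procedure* as follows. It receives $Y$ and chooses $F$ pairs $(S,v)$ with $v\in R^n$, adaptively and possibly at random. For each pair it is told $H_{j,S}v$ for all $j\in S$. It has no other access to $X$, and it may return any $\hat\mu\in R^n$.

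**Theorem 4.2** *Let $J\ge2$, $F\ge1$, $0<\delta\le1/5$ and $m\ge100J^3F(F+1)/\delta^2$. Put $k=\lfloor\delta^2m/(J^2F)\rfloor$. For every $F$-query procedure there are a design with condition number at most $1000J^6F^2/\delta^3$, a mean and a nonrandom $\tau$ such that (4.1) holds, with $\|\hat\mu-\mu\|^2$ in place of $\ell_T$, with probability at least*

$$1-3e^{-\delta^2m/2}-2JFe^{-k/200}.$$

The design here is an orthogonal transformation of an ANOVA design. The assumptions give $2JF\le k/50$ and $k(k+1)\ge100\delta^2m/J$. For fixed $J$ and $\delta$, the probability therefore tends to one as $m\to\infty$, uniformly over the permitted $F$.

# 5 Upper Bounds

The factor $J$ is the most that the group LASSO can gain, up to a remainder of smaller order. Consider the James–Stein estimate

$$\hat\mu^{JS}=\Big(1-\frac{p-2}{\|PY\|^2}\Big)PY,$$

which uses one fit and needs no tuning.

**Theorem 5.1** *There is an absolute constant $C$ such that, for every design and mean in (1.1) with $p\ge3$,*

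$$\big(E\|\hat\mu^{JS}-\mu\|^2\big)^{1/2}\le\big(J\,E\ell_{GL}\big)^{1/2}+CJ\sqrt{\log p}.$$

The next result shows that the order of $T$ in Theorem 4.1 cannot be increased, even by a logarithm.

**Theorem 5.2** *Let $0<\delta<1$. For every design in (1.1) with condition number at most $\kappa$, every mean, and every integer*

$$T\ge\min\big\{Jm,\ \delta^{-1}\sqrt\kappa\,\log(6/\delta)\big\},$$

*we have $E\ell_T\le E\ell_{GL}+8\delta Jm$.*

The proof approximates each point of the group LASSO path by a garrote-type fit followed by single factor fits. Its scalars depend on the point being approximated. Thus the theorem describes what $\mathcal K_T$ contains, and is not a proposal for a new algorithm.

# 6 Risk Inflation

Fix $J$, and let $T=T_m\ge1$ and $\kappa=\kappa_m\ge1$ be sequences. Define the *inflation* $\gamma^*$ as the infimum of the $\gamma\ge0$ for which

$$\limsup_{m\to\infty}\ \frac1m\,\sup\big(E\ell_T-\gamma\,E\ell_{GL}\big)\le0 .$$

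The supremum is over all $n$, all designs in (1.1) with condition number at most $\kappa$, and all $\beta$.

**Theorem 6.1** *For every fixed $J\ge2$,*

$$\gamma^*=J\quad\text{if }\ \frac{T}{\min\{m,\sqrt\kappa\}}\to0,\qquad\qquad \gamma^*\le1\quad\text{if }\ \frac{T}{\min\{m,\sqrt\kappa\}}\to\infty .$$

*The same holds if the supremum is restricted to ANOVA designs.*

# 7 Discussion

For factors of size one, finitely many least squares fits give the exact LASSO path. For larger factors, no number of rounds depending only on $J$ can reproduce even the risk of the group LASSO in all designs. This is already so in a two-way layout. The two quantities in Theorem 6.1 correspond to the two situations in which Yuan and Lin (2004) found the group LARS and the group LASSO to be close, namely small factors and orthogonal designs.

These are worst case results, and they do not say that the group LASSO is always the better method. In our examples every factor is relevant, and the gain comes from shrinking nearly aliased directions. Nor are they bounds on running time, since a method that reads $X$ directly or solves ridge systems lies outside both of our classes.

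We have treated only factors of equal size, and have not optimized the powers of $J$ in Section 4. For general query procedures, we do not know whether the range $F=o(\sqrt m)$ can be enlarged to $F=o(m)$.

# APPENDIX

We use two standard Gaussian facts. First, a 1-Lipschitz function of a standard normal vector has variance at most one, and is sub-Gaussian with parameter one about its mean. Second, for a $u\times v$ standard normal matrix with $u\le v$, each of the inequalities

$$\sigma_{\max}\le\sqrt v+\sqrt u+x,\qquad \sigma_{\min}\ge\sqrt v-\sqrt u-x\tag{A.1}$$

fails with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Here $\sigma_{\min}$ is the $u$th singular value. We write $\|\cdot\|_F$ for the Frobenius norm.

In a design (3.1), we divide the indices $l$ into blocks $i=0,1,\dots$, on which $c_l$ has a common value $\rho_i$. Put $t_i=(1-\rho_i^2)^{1/2}$. For $v\in R^n$, let $v_{(i)}$ be the matrix with entries $e_{jl}'v$, with rows $j=1,\dots,J$ and columns $l$ in block $i$. Arranging the coefficients in the same way, we have $\mu_{(i)}=W_i\beta_{(i)}$, where

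$$W_i=\begin{pmatrix}1&\rho_i\mathbf 1'\\0&t_iI_{J-1}\end{pmatrix},\qquad W_i^{-1}=\begin{pmatrix}1&-(\rho_i/t_i)\mathbf 1'\\0&t_i^{-1}I_{J-1}\end{pmatrix}.\tag{A.2}$$

Block 0 will carry no signal. Let $\xi$ be the projection of $\epsilon$ on the span of the $e_{jl}$ with $j\ge2$ and $l$ in block 0, and let $\zeta=P\epsilon-\xi$.

*Proof of Proposition 3.1* We use the classical construction of a doubly stochastic matrix with given nonnegative eigenvalues (Perfect and Mirsky, 1965). Assume $c_1\le\dots\le c_m$, and set $c_0=0$ and $c_{m+1}=1$. Let $h_l\in R^{m+1}$ be the unit Helmert contrast proportional to $(1,\dots,1,-l,0,\dots,0)'$, with $l$ ones. Let $B_s$ be the matrix that averages the first $s$ coordinates and fixes the others. Then $B_sh_l=h_l$ for $s\le l$, and $B_sh_l=0$ for $s>l$. Hence

$$Q=\sum_{s=1}^{m+1}(c_s-c_{s-1})B_s$$

satisfies $Qh_l=c_lh_l$. It is symmetric and doubly stochastic, with positive rational entries.

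Give the cell $(a_1,\dots,a_J)$ the proportion $(m+1)^{-1}\prod_{j\ge2}Q_{a_1a_j}$ of the observations, choosing $n$ so that all counts are integers. Every factor has a uniform margin. Code each factor by the contrasts $\{(m+1)/n\}^{1/2}h_l$. Then $X_j'X_j=I$ for all $j$. For distinct $j,j'\ge2$, we have $X_1'X_j=\operatorname{diag}(c_l)$ and $X_j'X_{j'}=\operatorname{diag}(c_l^2)$. Solving (3.1) for the $e_{jl}$ therefore gives orthonormal vectors. ∎

The following lemma bounds the loss of the group LASSO in all our examples.

**Lemma A.1** *In a design (3.1), suppose that $\mu_{(0)}=0$ and that every $\beta_j$ is nonzero. Let $w\in\operatorname{col}(X)$ solve $X_j'w=\beta_j/\|\beta_j\|$ for all $j$. If $a>0$, $\Lambda\ge\sigma_{\max}(\epsilon_{(0)})$ and $\tau=(a^2+t_0^2\Lambda^2)^{1/2}$, then*

$$\|X\hat\beta(\tau)-\mu\|^2\le\|\zeta-aw\|^2+\frac{t_0^2\Lambda^2}{a}\sum_j\|\beta_j\|.$$

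*Proof of Lemma A.1* We bound the duality gap. Put $r=aw+\xi+(I-P)\epsilon$. The vector $X_j'\xi$ is zero for $j=1$, and is $t_0$ times row $j$ of $\epsilon_{(0)}$ otherwise. It is supported on block 0, where $X_j'w$ vanishes. Thus $\|X_j'r\|\le\tau$ and $\beta_j'X_j'r=a\|\beta_j\|$.

Let $\Phi$ be the criterion (1.2). Then

$$\Phi(\hat\beta)\ge\tfrac12\|Y-X\hat\beta\|^2+r'X\hat\beta\ge r'Y-\tfrac12\|r\|^2 .$$

Since $\Phi(b)-\frac12\|Xb\|^2$ is convex and $\hat\beta$ minimizes $\Phi$,

$$\tfrac12\|X\hat\beta-\mu\|^2\le\Phi(\beta)-\Phi(\hat\beta)\le\tfrac12\|\epsilon-r\|^2+(\tau-a)\sum_j\|\beta_j\|.$$

Finally, $\epsilon-r=\zeta-aw$ and $\tau-a\le t_0^2\Lambda^2/(2a)$. ∎

*Proof of Proposition 3.2* Let block 1 consist of one index, with $\rho_1=0$ and $\mu_{(1)}=M\mathbf 1$. Let block 0 consist of the other $m-1$ indices, with $\mu_{(0)}=0$, $\rho_0$ rational and $0<t_0\le M^{-2}$. We let $M\to\infty$, using the same noise coordinates $e_{jl}'\epsilon$ for every $M$.

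Here $\|\beta_j\|=M$ and $\|w\|^2=J$, and $\zeta$ is standard normal in dimension $m+J-1$. Lemma A.1 with $a=1/M$ and $\Lambda=\|P\epsilon\|$ gives

$$E\ell_{GL}\le m+J-1+J(1+p)/M^2 .$$

Let $v$ minimize the loss in one of the two classes. Both contain $PY$, so $\|v-\mu\|\le\|P\epsilon\|$. If $v=\sum_S\pi_SP_SY$, define $d_j=\sum_{S\ni j}\pi_S$. In either class, entry $j$ of $v_{(1)}$ is $d_j(M+e_{j1}'\epsilon)$. Hence $d_j\to1$ for every $j$.

In the first class, the weight of the full model is at least $1-\sum_j(1-d_j)\to1$, so $v_{(0)}\to\epsilon_{(0)}$. In the second, (A.2) shows that for $j\ge2$, row $j$ of $v_{(0)}$ is $d_j$ times row $j$ of $\epsilon_{(0)}$. In both cases $\liminf\|v-\mu\|^2\ge\|\xi\|^2$. Since $E\|\xi\|^2=(J-1)(m-1)$, Fatou's lemma completes the proof. ∎

Theorem 4.1 needs two more lemmas. Put

$$q(z)=\prod_{s=1}^{J-1}\{1+(s-1)z\}.$$

This polynomial has degree $J-2$, and is positive and nondecreasing on $[0,1]$.

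**Lemma A.2** *Consider a design (3.1) with all $\rho_i>0$, and let $A\in\mathcal A_T$. There are $J\times J$ matrices $A_i$ with $(Av)_{(i)}=A_iv_{(i)}$ for all $v$. Moreover, there is a polynomial $f$ of degree at most $(J-1)T$ such that*

$$\operatorname{tr}A_i-J=f(\rho_i^2)/q(\rho_i^2)^T\qquad\text{for all } i.$$

*Proof of Lemma A.2* The spaces $\operatorname{span}\{x_{1l},\dots,x_{Jl}\}$, $l=1,\dots,m$, are mutually orthogonal. So each $H_{j,S}$ maps each of them into itself, and vanishes on $\operatorname{col}(X)^\perp$. Fix $l$, write $z=c_l^2$, and use the basis $u_1=c_lx_{1l}$ and $u_j=x_{jl}$ for $j\ge2$. Any two distinct basis vectors have inner product $z$.

If $j\in S$, then $P_Su_j=u_j$. If $j\notin S$ and $1\in S$, then $P_Su_j=u_1$. If $j\notin S$ and $1\notin S$, the normal equations give

$$P_Su_j=\frac{z}{1+(|S|-1)z}\sum_{j'\in S}u_{j'} .$$

In this basis, therefore, the entries of $q(z)H_{j,S}$ are polynomials in $z$ of degree at most $J-1$, the same for every $l$. It follows that the entries of $q(z)^T(A-I)$ are polynomials of degree at most $(J-1)T$. The trace does not depend on the basis. ∎

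**Lemma A.3** *For every $N\ge1$ there are rational $\rho_1,\dots,\rho_N\in(0,1)$ with $t_i\ge(2i-1)/(2N)$, such that every polynomial $f$ of degree less than $N$ satisfies*

$$\max_{0\le z\le1}f(z)^2\le2\sum_{i=1}^Nf(\rho_i^2)^2 .$$

*Proof of Lemma A.3* First take $\rho_i=\cos\theta_i$ with $\theta_i=(2i-1)\pi/(4N)$. Then $t_i=\sin\theta_i>(2i-1)/(2N)$. Write $f(\cos^2\theta)=\sum_{s<N}b_s\cos2s\theta$. Discrete orthogonality of the cosines gives

$$\sum_if(\rho_i^2)^2=N\Big(b_0^2+\tfrac12\sum_{s\ge1}b_s^2\Big).$$

By the Cauchy–Schwarz inequality, the claim holds with the constant $(2N-1)/N<2$. The best constant is the maximum over $[0,1]$ of the sum of the squared Lagrange polynomials, which is continuous in the nodes. We may therefore move the $\rho_i$ to nearby rationals. ∎

*Proof of Theorem 4.1* Put $N=JT$ and $M=12\sqrt m/\delta$. For later use, we allow any integer $k$ with

$$k\ge J,\qquad JNk\le\delta^2m.\tag{A.3}$$

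For the present theorem, take $k=J$. Note that (A.3) implies $\sqrt J\le\delta\sqrt m$.

*The design.* Blocks $1,\dots,N$ have $k$ indices each, with the correlations of Lemma A.3 and with $\mu_{(i)}=M(I_J,\,0)$. Thus $\|\mu\|^2=NJM^2=144J^2Tm/\delta^2$. Block 0 has the remaining $m-Nk$ indices, with $\mu_{(0)}=0$ and a rational $\rho_0$ such that

$$\frac{\delta^3}{500J^2N^2}\le t_0^2\le\frac{\delta^3}{432J^2N^2}.\tag{A.4}$$

In particular $\rho_0>\rho_i$ for $i\ge1$. Proposition 3.1 realizes this as an ANOVA design. By (A.2), $\|W_i\|_F^2=J$ and $\|W_i^{-1}\|_F^2\le2J/t_i^2$. The condition number is thus at most $2J^2/t_0^2\le1000J^6T^2/\delta^3$.

*The group LASSO.* Rows $2,\dots,J$ of $W_i^{-1}$ have squared norm $t_i^{-2}$. The first row has squared norm between $t_i^{-2}$ and $(J-1)t_i^{-2}$. With $B^2=M^2\sum_{i\ge1}t_i^{-2}$, it follows that

$$\min_j\|\beta_j\|=B,\qquad \sum_j\|\beta_j\|\le2JB.$$

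The vector $w$ of Lemma A.1 has $w_{(i)}=(W_i')^{-1}\operatorname{diag}(1/\|\beta_j\|)\,W_i^{-1}\mu_{(i)}$. Hence $w_{(0)}=0$ and $\|w_{(i)}\|_F\le2JM/(Bt_i^2)$ for $i\ge1$. Also

$$\sum_{i\ge1}t_i^{-4}\le16N^4\sum_{i\ge1}(2i-1)^{-4}\le17N^4.$$

Therefore $\|w\|\le9JN^2M/B$, and

$$\|w\|\sum_j\|\beta_j\|\le18J^2N^2M.\tag{A.5}$$

The vector $\zeta$ is standard normal in dimension $m+(J-1)Nk\le(1+\delta^2)m$. So, with probability at least $1-2e^{-\delta^2m/2}$,

$$\max\{\|\zeta\|,\ \sigma_{\max}(\epsilon_{(0)})\}\le(1+2\delta)\sqrt m\le\sqrt{2m}.\tag{A.6}$$

Apply Lemma A.1 with $\Lambda^2=2m$ and $a=\delta\sqrt m/\|w\|$, which makes $\tau$ nonrandom. By (A.4)–(A.6),

$$\|X\hat\beta(\tau)-\mu\|^2\le(1+3\delta)^2m+\frac{432J^2N^2t_0^2}{\delta^2}\,m\le(1+4\delta)^2m .$$

*The competing estimates.* We prove a slightly more general claim. Suppose that (A.6) holds, and that $\Pi_0,\dots,\Pi_N$ are orthogonal projections with

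$$\sigma_{\min}(\epsilon_{(0)}\Pi_0)\ge(1-3\delta)\sqrt m,\qquad \sigma_{\min}(\mu_{(i)}\Pi_i)\ge M/2\quad(i\ge1).\tag{A.7}$$

Suppose also that, for some $A\in\mathcal A_T$, the vector $v$ satisfies

$$v_{(i)}\Pi_i=A_iY_{(i)}\Pi_i,\qquad i=0,\dots,N.\tag{A.8}$$

We claim that $\|v-\mu\|\ge(1-4\delta)\sqrt p$.

We may assume $\|v-\mu\|\le\sqrt p$. For $i\ge1$, we have $\sigma_{\min}(Y_{(i)}\Pi_i)\ge M/2-\|\zeta\|\ge M/4$ and

$$(A_i-I)Y_{(i)}\Pi_i=(v_{(i)}-\mu_{(i)}-\epsilon_{(i)})\Pi_i .$$

Summing squares over these blocks, and using $\|\zeta\|\le\sqrt{2m}\le\sqrt p$, we get

$$\sum_{i\ge1}\|A_i-I\|_F^2\le\frac{16}{M^2}\big(\|v-\mu\|+\|\zeta\|\big)^2\le\frac{64p}{M^2}.$$

The polynomial of Lemma A.2 has degree less than $N$, and $q(\rho_0^2)\ge q(\rho_i^2)$. Lemma A.3 therefore gives

$$(\operatorname{tr}A_0-J)^2\le2\sum_{i\ge1}(\operatorname{tr}A_i-J)^2\le2J\sum_{i\ge1}\|A_i-I\|_F^2\le\frac{128J^2m}{M^2}\le\delta^2J^2 .$$

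Consequently $\|A_0\|_F\ge\operatorname{tr}A_0/\sqrt J\ge(1-\delta)\sqrt J$. Since $\mu_{(0)}=0$,

$$\|v-\mu\|\ge\|A_0\epsilon_{(0)}\Pi_0\|_F\ge(1-\delta)(1-3\delta)\sqrt{Jm},$$

which proves the claim.

Now take every $\Pi_i$ to be the identity. Then (A.8) holds for all $v\in\mathcal K_T$, and the second part of (A.7) is immediate. Since $m-Nk\ge(1-\delta^2)m$, (A.1) shows that the first part fails with probability at most $e^{-\delta^2m/2}$. ∎

*Proof of Theorem 4.2* Use the preceding construction with $T=F$ and the stated $k$, which satisfies (A.3) and $k\ge100J(F+1)$. Present the procedure with the design $UX$ and the response $UY$, where $U$ is an independent Haar orthogonal matrix. The loss of the group LASSO does not depend on $U$.

We first reduce arbitrary queries to random ones, as is done for matrix–vector queries by Chewi, de Dios Pont, Li, Lu and Narayanan (2023). Condition on $\epsilon$ and on the internal randomness of the procedure. We maintain a subspace $V$ on which $U$ has been revealed, starting from $V=\operatorname{span}\{Y\}$. Given all that has been revealed, $U$ is uniform among the orthogonal extensions of its restriction to $V$.

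A query vector is determined by what has been revealed. Write it as $Uv_1+v_2$, with $v_1\in V$ and $v_2\perp UV$. If $v_2\ne0$, then $U'v_2$ is conditionally uniform on a sphere in $V^\perp$. Rescale it to an independent chi distributed length with $\dim V^\perp$ degrees of freedom, and add an independent standard normal vector in $V$. This produces $g\sim N_n(0,I)$, independent of the past, with $U'v_2\in V+\operatorname{span}\{g\}$. If $v_2=0$, draw $g$ independently. Now enlarge $V$ by $g$ and by the vectors $H_{j,S}(v_1+U'v_2)$, and reveal $U$ on the enlarged space. This determines the answer to the query and preserves conditional uniformity.

Treat the output as one more query vector. We obtain independent standard normal vectors $g_1,\dots,g_{F+1}$, independent of $\epsilon$, such that

$$v:=U'\hat\mu=AY+\sum_{s=1}^{F+1}A^{(s)}g_s\qquad\text{for some }A,A^{(s)}\in\mathcal A_F .$$

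Let $\Gamma_i$ be the matrix with $J(F+1)$ rows obtained by stacking the $(g_s)_{(i)}$. Let $\Pi_i$ project on its null space. By Lemma A.2, (A.8) holds.

It remains to check (A.7). The projection $\Pi_0$ is independent of $\epsilon$, and its rank is at least $m-(N+1)k\ge(1-\delta^2)m$. So the first part again fails with probability at most $e^{-\delta^2m/2}$. For $i\ge1$, let $\Gamma_i^1$ consist of the first $J$ columns of $\Gamma_i$. By (A.1) with $x=\sqrt k/10$,

$$\sigma_{\max}\big((I_J,\,0)(I-\Pi_i)\big)\le\frac{\sigma_{\max}(\Gamma_i^1)}{\sigma_{\min}(\Gamma_i)}\le\frac{0.3\sqrt k}{0.8\sqrt k}<\frac12,$$

except with probability $2e^{-k/200}$. This gives the second part.

A union bound over the $N=JF$ blocks, together with (A.6), yields the stated probability on average over $U$. Hence it holds for some fixed $U$. ∎

*Proof of Theorem 5.1* Identify $\operatorname{col}(X)$ with $R^p$, and replace $Y$ and $\epsilon$ by their projections. With $\eta_j=\|\hat\beta_j\|/\tau$, the optimality conditions for (1.2) give

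$$X_j\hat\beta_j=\eta_jP_j(Y-X\hat\beta).\tag{A.9}$$

This is the usual multiple kernel representation; see Bach (2008). Thus $X\hat\beta=L_\eta Y$, where $K=\sum_j\eta_jP_j$ and $L_\eta=K(I+K)^{-1}$. For any $\eta\in[0,\infty)^J$, put $b_\eta=(I+K)^{-1}\mu$ and $f_\eta=\|L_\eta\epsilon-b_\eta\|$. Then $\ell_{GL}^{1/2}\ge\inf_\eta f_\eta$.

First fix $\eta$, and let $s=\sum_j\eta_j$ and $\alpha=\|\mu\|^2$. The eigenvalues of $K$ are at most $s$, so $\|b_\eta\|^2\ge\alpha/(1+s)^2$. Also $K=L_\eta+KL_\eta$ and $\|K\|_F\le s\sqrt m$, whence

$$sm=\operatorname{tr}K\le(\sqrt p+s\sqrt m)\,\|L_\eta\|_F .$$

Put $c=s/(s+\sqrt J)$. Then $\|L_\eta\|_F^2\ge c^2m$ and $(1+s)^{-2}\ge(1-c)^2/J$. Therefore

$$Ef_\eta^2=\|b_\eta\|^2+\|L_\eta\|_F^2\ge\frac{(1-c)^2\alpha+c^2p}{J}\ge\frac{\alpha p}{J(\alpha+p)}=:R .$$

Since $f_\eta$ is 1-Lipschitz in $\epsilon$, we get $Ef_\eta\ge\sqrt R-1$.

Next we make this uniform in $\eta$. If $\|b_\eta\|>2\sqrt p$, then $f_\eta\ge f_*:=2\sqrt p-\|\epsilon\|$. The function $f_*$ is 1-Lipschitz, with $Ef_*\ge\sqrt p\ge\sqrt R$.

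For the remaining $\eta$, compare every entry of $L_\eta$ and $b_\eta$ with every multiple of $p^{-2}$ in $[-3\sqrt p,3\sqrt p]$. After multiplication by $\det(I+K)>0$, each of these $O(p^5)$ comparisons is the sign of a polynomial in $\eta$ of degree at most $p$. A family of $u\ge J$ polynomials of degree at most $p$ in $J$ variables has at most $(C_1up/J)^J$ sign patterns, zero signs included (Warren, 1968; Pollack and Roy, 1993). Here and below the $C_i$ are absolute constants. So there are at most $\exp(C_2J\log p)$ patterns.

Choose one of the remaining $\eta$ from each pattern that occurs among them. If $\eta$ and $\eta'$ share a pattern, corresponding entries differ by at most $p^{-2}$. Then $|f_\eta-f_{\eta'}|\le(1+\|\epsilon\|)/p$, and this bound has mean at most one. The sub-Gaussian maximal inequality, applied to the chosen functions and to $f_*$, now gives

$$(E\ell_{GL})^{1/2}\ge E\inf_\eta f_\eta\ge\sqrt R-C_3\sqrt{J\log p}.$$

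On the other hand, the risk formula of Stein (1981) and Jensen's inequality give

$$E\|\hat\mu^{JS}-\mu\|^2=p-(p-2)^2E\|Y\|^{-2}\le p-\frac{(p-2)^2}{p+\alpha}\le JR+4 .$$

The last two displays prove the theorem. ∎

*Proof of Theorem 5.2* We again work in $\operatorname{col}(X)$. Fix $\tau$, and put $y=PY$ and $r=y-X\hat\beta=X(\hat\beta^{LS}-\hat\beta)$. By (A.9), $r=(I+K)^{-1}y$. This inverse is a polynomial in $K$ of degree less than $p$, so $X\hat\beta\in\mathcal K_p$. This settles the case $T\ge Jm$.

Otherwise $T\ge\delta^{-1}\sqrt\kappa\log(6/\delta)$. Let $\nu$ be the least eigenvalue of $X'X$. We cap the $\eta_j$ at $\bar\eta=1/(\delta^2\nu)$, and define

$$\bar K=\sum_j\min(\eta_j,\bar\eta)P_j,\qquad S=\{j:\eta_j>\bar\eta\},\qquad \bar y=y-\sum_{j\in S}\Big(1-\frac{\bar\eta}{\eta_j}\Big)X_j\hat\beta_j^{LS}.$$

Then $\bar y\in\mathcal K_1$. By (A.9),

$$(I+\bar K)r-\bar y=X_Su,\qquad u_j=(1-\bar\eta/\eta_j)(\hat\beta_j^{LS}-\hat\beta_j),$$

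where $X_S$ collects the factors in $S$. Here $\|u\|\le\|r\|/\sqrt\nu$. The matrix $\bar K-\bar\eta X_SX_S'$ is positive semidefinite, so

$$\sigma_{\max}^2\big((I+\bar K)^{-1}X_S\big)\le\frac1{\bar\eta}\max_{x\ge0}\frac{x}{(1+x)^2}=\frac{\delta^2\nu}{4}.$$

Hence $\bar r=(I+\bar K)^{-1}\bar y$ satisfies $\|\bar r-r\|\le\delta\|r\|/2$.

The spectrum of $I+\bar K$ lies in $[1,\bar\kappa]$, where $\bar\kappa=2\kappa/\delta^2$. Let $f$ be the Chebyshev polynomial of degree $T$ for this interval, normalized by $f(0)=1$. On the interval, $|f|\le2e^{-2T/\sqrt{\bar\kappa}}\le\delta/3$. Since $\{1-f(x)\}/x$ is a polynomial of degree $T-1$, the vector $\tilde r=\bar r-f(I+\bar K)\bar r$ belongs to $\mathcal K_T$. Moreover,

$$\|\tilde r-r\|\le\frac\delta2\|r\|+\frac\delta3\Big(1+\frac\delta2\Big)\|r\|\le\delta\|r\| .$$

Thus $y-\tilde r\in\mathcal K_T$ is within $\delta\|r\|$ of $X\hat\beta$, and $\|r\|\le\|P\epsilon\|+\|X\hat\beta-\mu\|$. Taking the infimum over $\tau$ and using $\ell_{GL}\le\|P\epsilon\|^2$, we obtain $\ell_T^{1/2}\le\ell_{GL}^{1/2}+2\delta\|P\epsilon\|$. Hence $\ell_T\le\ell_{GL}+8\delta\|P\epsilon\|^2$, and we take expectations. ∎

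*Proof of Theorem 6.1* We have $\hat\mu^{JS}\in\mathcal K_1$ and $E\ell_{GL}\le Jm$. So Theorem 5.1 gives $E\ell_T\le J\,E\ell_{GL}+O(\sqrt{m\log m})$, uniformly in the design and the mean. Hence $\gamma^*\le J$.

Suppose that $T/\min\{m,\sqrt\kappa\}\to0$, and fix $0<\delta\le1/5$. For large $m$, Theorem 4.1 applies, and its ANOVA design has condition number at most $\kappa$. The exceptional event has exponentially small probability, and $\ell_{GL}\le\|P\epsilon\|^2$ on it. Therefore

$$E\ell_{GL}\le(1+4\delta)^2m+o(m),\qquad E\ell_T\ge(1-4\delta)^2Jm-o(m).$$

Letting $\delta\to0$ gives $\gamma^*\ge J$.

If instead $T/\min\{m,\sqrt\kappa\}\to\infty$, then for every fixed $\delta$, Theorem 5.2 applies for all large $m$. Hence $\gamma^*\le1$. ∎
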